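\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Sharp Mean-Square Stability Conditions for Diffusion Adaptation over
Gaussian Markov Random Fields with Dependent Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the diffusion LMS strategies proposed by Di Lorenzo for networks whose noise is a Gaussian Markov random field (GMRF). Their original stability theorem requires regressors that are independent in space and time, and assumes that a matrix of order $N^2M^2$ is stable, where $N$ is the number of nodes and $M$ the number of parameters. We remove both independence assumptions, although the local costs then become nonconvex. Under an explicit test on matrices of order $N$, the strategies are exponentially mean-square stable if and only if the network is jointly excited. After a relabeling of the nodes, the test follows from a step-size bound that depends neither on $N$ nor on the spectral gap. On trees the test gives the worst-case step-size limit up to an explicit factor, and it is asymptotically exact under weak coupling. Without relabeling, the strategies can diverge for all small step-sizes, and we find the exact level of spatial correlation at which this begins. We also obtain attainable bounds on the steady-state error and extend the stability results to thresholded strategies.
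\end{abstract}

\begin{IEEEkeywords}
Diffusion LMS, Gaussian Markov random fields, mean-square stability, dependent regressors, cooperative excitation.
\end{IEEEkeywords}

\section{Introduction}

A network of $N$ nodes has to estimate a vector $\theta_0\in\R^M$ from streaming linear measurements, without a fusion center. In diffusion LMS \cite{CS}, each node alternates a stochastic gradient step with an average over its neighbors. Di Lorenzo \cite{DL} adapted this scheme to spatially correlated noise, by splitting the log-likelihood of a GMRF into local potentials. The main theorem of that work \cite[Theorem~2]{DL} gives mean-square stability when the regressors are independent over time and across nodes, every node has a positive definite regressor covariance, and a certain $N^2M^2\times N^2M^2$ matrix $F$ is stable. The stability of $F$ is then checked by neglecting higher-order terms in the step-sizes.

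Sensors that are close enough to share noise are likely to have correlated regressors too. This changes the problem, because the local potentials of a GMRF are indefinite quadratic forms. For zero-mean, spatially independent regressors their indefinite parts average out. Otherwise, the adaptation step of a node can increase its error even in the mean.

Two lines of work come closest to this situation. Chen and Sayed \cite{ChS1,ChS2} allow nonconvex local costs. They assume that a Perron-weighted sum of the costs is strongly convex and that the conditional mean of each update is a fixed deterministic function, which excludes general temporal dependence. Their step-size conditions involve the mixing rate of the network. Xie and Guo \cite{XG1,XG2} dispense with independence and stationarity by means of a cooperative excitation condition, whose necessity they also study; see \cite{GCW} for a recent extension. That theory uses positive semidefinite local Hessians. In deterministic optimization, the combination step is often interpreted as a quadratic penalty on disagreement \cite{YLY}. This penalty can offset local nonconvexity \cite{Choi}, and a two-node example in \cite{CK} shows that the step-size must then be limited by the combination weights. To our knowledge, none of these results treats indefinite local Hessians together with temporally dependent data.

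We analyze the algorithms of \cite{DL} without modifying them, and make three contributions.
(a) We prove a mean-square stability theorem (Theorem~2) for spatially correlated, temporally dependent and nonstationary regressors. Its step-size conditions are explicit, no term is neglected, and its excitation condition is necessary and sufficient. The key observation is that the negative curvature of the potentials acts only through differences between nearby estimates, which the preceding combination step has already penalized. This is why no spectral gap enters the step-size bound.
(b) We prove converse results for the admissible spatial correlation on every network (Theorem~1) and for the admissible step-size on trees (Theorem~3).
(c) We determine, to first order, the range of the steady-state mean-square deviation (MSD) over all admissible regressors that are independent of the noise (Theorem~4).

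Sections II and III describe the noise model and the algorithms. Section IV states the main results, and Section V extends them to sparse strategies. Section VI works out two examples and Section VII concludes. The proofs are in the appendices.

\section{Gaussian Markov Random Fields}

Let $v\sim N(0,C)$ take values in $\R^N$, with $C\succ0$, and let $B=C^{-1}=\{b_{jl}\}$ be its precision matrix. The vector $v$ is a GMRF with respect to a \emph{dependency graph} on $\{1,\dots,N\}$ when $b_{jl}=0$ for all distinct nonadjacent $j,l$. As in \cite{DL}, each edge is assigned to its endpoint with the smaller label:
\begin{equation}\label{split}
B=\sum_{j=1}^N B_j,\qquad B_j=b_{jj}e_je_j^T+\sum_{l>j}b_{jl}(e_je_l^T+e_le_j^T),
\end{equation}
where $e_j$ is the $j$th coordinate vector. The matrix $B_j$ is indefinite as soon as $b_{jl}\ne0$ for some $l>j$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\dg X$ for the diagonal part of a square matrix $X$. For $0\le\rho\le1$ we set
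\[
[X]_\rho=\rho X+(1-\rho)\dg X .
\]

\section{Diffusion Adaptation over Gaussian Markov Random Fields}

At time $k\ge1$, node $i$ observes $u_i[k]\in\R^M$ and $x_i[k]=u_i^T[k]\theta_0+v_i[k]$. In matrix form, $x[k]=U[k]\theta_0+v[k]$, where $U[k]$ has rows $u_i^T[k]$. The potential of node $j$ is
\[
V_j[k](\theta)=\tfrac12(x[k]-U[k]\theta)^TB_j(x[k]-U[k]\theta).
\]
The strategies of \cite{DL} iterate
\begin{equation}\label{alg}
\chi_i[k-1]=\sum_j a_{ij}\psi_j[k-1],\qquad
\psi_i[k]=\chi_i[k-1]-\mu_i\sum_j s_{ji}\nabla V_j[k](\chi_i[k-1]),
\end{equation}
with step-sizes $\mu_i>0$. The estimate $\theta_i[k]$ is $\chi_i[k]$ in the adapt-then-combine (ATC) strategy and $\psi_i[k]$ in the combine-then-adapt (CTA) strategy. Let $\N_i$ be the communication neighborhood of $i$, including $i$.

\head{Assumption 1 (Network)}
{\it The communication graph is undirected and connected, and contains the dependency graph. The matrices $A=\{a_{ij}\}$ and $S=\{s_{ji}\}$ are nonnegative, with $A\one=S\one=\one$. Moreover, $a_{ij}>0$ exactly when $j\in\N_i$, $s_{ii}>0$, and $s_{ji}=0$ for $j\notin\N_i$.}

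\medskip
Let $\pi$ be the positive probability vector with $\pi^TA=\pi^T$, and define
\begin{equation}\label{Bq}
K_i=\sum_j s_{ji}B_j,\qquad q_j=\sum_i s_{ji}\pi_i\mu_i,\qquad
B_q=\sum_i\pi_i\mu_iK_i=\{q_{\min(j,l)}\,b_{jl}\}.
\end{equation}
Thus $q_j$ is the total weight that the network gives to the potential $V_j$. Let $\I_i$ consist of the nodes $j$ with $s_{ji}>0$, together with their dependency neighbors $l>j$, and let $n_i=|\I_i|$. These are the nodes whose data node $i$ uses. The matrix $K_i$ vanishes outside $\I_i\times\I_i$.

\section{Mean-Square Performance Analysis}

Errors are marked by a tilde, as in $\tilde\psi_i=\theta_0-\psi_i$, and are stacked into vectors of $\R^{NM}$. We measure them by $\|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$. Put
\[
\hat A=A\otimes I_M,\qquad D[k]=\diag\{\mu_iU^T[k]K_iU[k]\}_{i=1}^N,\qquad G[k]=\col\{\mu_iU^T[k]K_i\}_{i=1}^N .
\]
Then \eqref{alg} becomes
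\begin{equation}\label{rec}
\tilde\psi[k]=H[k]\tilde\psi[k-1]-G[k]v[k],\qquad H[k]=(I-D[k])\hat A .
\end{equation}
Let $\Phi[k,t]=H[k]\cdots H[t+1]$, with $\Phi[t,t]=I$. The data are adapted to a filtration $\{\F_k\}$, and $\E_k$ denotes expectation given $\F_k$. The initial vector $\psi[0]$ is $\F_0$-measurable and square integrable.

\head{Assumption 2 (Data)}
{\it The noise $v[k]\sim N(0,C)$ is independent of $(\F_{k-1},U[k])$, and $U[k]$ has finite fourth moments. There are $L>0$ and $\rho\in[0,1]$ such that, for all $k,j$ and every linear form $\phi=\sum_l u_l^T[k]\vartheta_l$ with $\vartheta_l\in\R^M$, almost surely}
\begin{align}
\E_{k-1}\{\|u_j[k]\|^2\phi^2\}&\le L\,\E_{k-1}\phi^2,\label{four}\\
\E_{k-1}\phi^2&\ge(1-\rho)\sum_l\E_{k-1}(u_l^T[k]\vartheta_l)^2.\label{corr}
\end{align}

\head{Remark 1:}
The parameter $\rho$ bounds the spatial correlation. Condition \eqref{corr} always holds with $\rho=1$, and it holds with $\rho=0$ for the independent zero-mean regressors of \cite{DL}. Condition \eqref{four} is a network version of a usual moment condition for LMS, see e.g.\ \cite{BM}. It holds whenever $\|u_j[k]\|^2\le L$, under any dependence, including feedback from past noise. It also holds, for some $L$, for every i.i.d.\ sequence $U[k]$ that is independent of the past and has finite fourth moments. Indeed, both sides are then nonnegative quadratic forms in $\vartheta$, and the left one vanishes on the kernel of the right one. Hence Assumption~2 contains the setting of \cite{DL}, where fourth moments are needed to define $F$.

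\medskip
We call the strategies \emph{exponentially mean-square stable} if there are $c<\infty$ and $\zeta\in(0,1)$ such that
\begin{equation}\label{stab}
\E_t\|\Phi[k,t]y\|_\pi^2\le c\,\zeta^{k-t}\|y\|_\pi^2\quad\text{a.s., for all }k\ge t\ge0,\ y\in\R^{NM}.
\end{equation}
In the setting of \cite{DL}, this is the stability of $F$. We call the network \emph{jointly excited} if there are an integer $h\ge1$ and $\delta>0$ such that
\begin{equation}\label{exc}
\sum_{k=t+1}^{t+h}\sum_{i=1}^N\E_t\{u_i[k]u_i^T[k]\}\succeq\delta I_M\quad\text{a.s., for all }t\ge0.
\end{equation}
This is the uniform version of the cooperative condition of \cite{XG1,XG2,GCW}. It can hold when no single node is able to identify $\theta_0$. Conditions \eqref{four}--\eqref{stab} are inequalities between conditional moment matrices, so they also apply to vectors $\vartheta_l$ and $y$ that are measurable with respect to the conditioning field.

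In statements about small step-sizes we take $\mu_i=\epsilon\bar\mu_i$ with fixed $\bar\mu_i>0$. Then $B_q$ is proportional to $\epsilon$.

\subsection{Convergence in the Mean}

For i.i.d.\ data, $\E\tilde\psi[k]=\bar H^k\E\tilde\psi[0]$ with $\bar H=\E H[k]$. We say that the strategies \emph{diverge in the mean} if $\bar H$ has spectral radius larger than one. The mean error, and hence the MSD, is then unbounded for all deterministic initial errors outside a proper subspace. This applies to ATC as well as CTA, since $\E\tilde\psi[k+1]=(I-\E D[k+1])\E\tilde\chi[k]$.

\head{Theorem 1 (Divergence in the mean)}
{\it Let Assumption 1 hold, and fix $L>0$ and $\rho\in[0,1]$.

(a) If $\lambda_{\min}([B_q]_\rho)<0$, there are temporally i.i.d.\ zero-mean Gaussian regressors, satisfying Assumption 2 and $\E u_iu_i^T\succ0$ for all $i$, for which the strategies diverge in the mean for all small $\epsilon$. If $\lambda_{\min}([B_q]_\rho)=0$, there are jointly excited i.i.d.\ regressors satisfying Assumption 2 for which $\bar H$ has an eigenvalue $1+O(\epsilon^2)$.

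(b) We have $B_q\succ0$ for every precision matrix on the given dependency graph if and only if
\begin{equation}\label{order}
q_j\le q_l\quad\text{for every dependency edge }\{j,l\}\text{ with }j<l .
\end{equation}
In that case $B_q\succeq\lambda_{\min}(B)\diag\{q_j\}$.}

\noindent\textbf{Proof.} See Appendix A. \hfill$\blacksquare$

\head{Remark 2:}
Let $\alpha$ be the smallest eigenvalue of $(\dg B_q)^{-1/2}B_q(\dg B_q)^{-1/2}$. Then $[B_q]_\rho\succ0$ exactly when $\rho(1-\alpha)<1$. This is automatic for $\rho=0$, which explains why the obstruction does not appear in \cite{DL}. The weight $q_j$ of a node does not depend on the labeling. Therefore \eqref{order} can be enforced on any network by labeling the nodes in increasing order of weight.

\subsection{Convergence in Mean-Square}

Define
\[
\omega_{ij}=\pi_j\sum_l\frac{a_{il}a_{jl}}{\pi_l},\qquad \omega_i=\min_{j\in\I_i}\omega_{ij}.
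\]
The matrix $\{\omega_{ij}\}$ is the multiplicative reversibilization of $A$ \cite{Fill}. Its rows sum to one, $\pi_i\omega_{ij}=\pi_j\omega_{ji}$, and it equals $A^2$ when $A$ is symmetric. If $j\in\I_i$, there is some $l\in\N_i\cap\N_j$, and $\pi_j\ge\pi_la_{lj}$ gives $\omega_{ij}\ge a_{il}a_{jl}a_{lj}$. Consequently
\begin{equation}\label{local}
\omega_i\ge a_{\min}^3,
\end{equation}
where $a_{\min}$ is the smallest positive entry of $A$.

For $j\in\I_i\setminus\{i\}$, let $r_{ij}=2L/\omega_{ij}$ if $i\in\I_j$, and $r_{ij}=L/\omega_{ij}$ otherwise. For all other $j$, let $r_{ij}=0$. We introduce the $N\times N$ matrices
\begin{gather}
\Omega_i=\diag\{\sqrt{r_{ij}}\}_{j=1}^N,\qquad X_i=2\mu_iK_i-\mu_i^2n_iLK_i^2,\nonumber\\
\Psi_\eta=\sum_i\pi_i\Big(X_i-X_i\Omega_i\big((1-\eta)I+\Omega_iX_i\Omega_i\big)^{-1}\Omega_iX_i\Big).\label{Psi}
\end{gather}
Our step-size test is
\begin{equation}\label{test}
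I+\Omega_iX_i\Omega_i\succ0\ \text{ for all }i,\qquad [\Psi_0]_\rho\succ0 .
\end{equation}
It involves the regressors only through $L$ and $\rho$. The next theorem is the main result of the paper.

\head{Theorem 2 (Mean-square stability)}
{\it Let Assumptions 1 and 2 hold.

(a) Under \eqref{test}, the ATC and CTA strategies are exponentially mean-square stable if and only if the network is jointly excited. In that case $\E\|\tilde\theta_i[k]\|^2$ is bounded for every $i$, and it converges if the data are stationary. If the regressor and noise processes are independent, then also $\E\tilde\theta_i[k]\to0$.

(b) If $[B_q]_\rho\succ0$, then \eqref{test} holds for all small $\epsilon$. Under joint excitation there is $c_0>0$ such that, for all small $\epsilon$,
\begin{equation}\label{rate}
\E_t\|\Phi[k,t]y\|_\pi^2\le2e^{-c_0\epsilon(k-t)}\|y\|_\pi^2 .
\end{equation}

(c) Let $0<\lambda\le\lambda_{\min}(B)$, $\beta\ge\max_j\sum_l|b_{jl}|$ and $\sigma_i=\sum_js_{ji}$. If \eqref{order} holds and
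\begin{equation}\label{explicit}
\mu_i\le\frac{\omega_i\lambda}{16L\sigma_i\beta^2},\qquad i=1,\dots,N,
\end{equation}
then \eqref{test} holds for every $\rho$. If moreover $\E_{k-1}\{u_i[k]u_i^T[k]\}\succeq rI$ for all $i$ and some $r>0$, then}
\begin{equation}\label{onestep}
\E_{k-1}\|H[k]y\|_\pi^2\le\Big(1-\frac{\lambda r}{8}\min_i s_{ii}\mu_i\Big)\|y\|_\pi^2 .
\end{equation}

\noindent\textbf{Proof.} See Appendix B. \hfill$\blacksquare$

\head{Remark 3:}
For i.i.d.\ data, \eqref{rate} and Jensen's inequality bound the spectral radius of $\bar H$ by $e^{-c_0\epsilon/2}$. By Theorem~1(a), the condition $[B_q]_\rho\succ0$ is therefore necessary as well as sufficient for \eqref{rate} to hold for all jointly excited data that satisfy Assumption~2. For i.i.d.\ data, stability at sufficiently small step-sizes could also be derived from \cite{ChS1}, since $[B_q]_\rho\succ0$ and \eqref{exc} supply the strong convexity assumed there.

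\head{Remark 4:}
By \eqref{local} and $\sigma_i\le|\N_i|$, neither \eqref{explicit} nor \eqref{onestep} deteriorates with the size or the spectral gap of the network. The proof of \eqref{onestep} concerns a single step and does not use $B=C^{-1}$. It therefore remains valid when $B$ is replaced by any symmetric $\F_{k-1}$-measurable estimate on the same graph that obeys the bounds $\lambda$ and $\beta$.

\medskip
We next show that the test cannot be substantially improved on trees. Let $S=I$ and $\mu_i=\mu$. Let $A$ be symmetric with $a_0=\lambda_{\min}(A)>0$, and let $B$ be nondiagonal. Put $n=\max_in_i$ and
\[
\Gamma=\diag\Big\{\sum_{j\in\N_i,\,j>i}\frac{b_{ij}^2}{a_{ij}}\Big\}_{i=1}^N,\qquad
\mu_*=\frac1{L\lambda_{\max}(C\Gamma)},\qquad
\mu_\circ=\min\Big\{\mu_*,\frac4{L\|B\|}\Big\}.
\]
Let $\mu_{\rm wc}$ be the largest number such that every $\mu\in(0,\mu_{\rm wc})$ gives \eqref{stab} for all jointly excited data satisfying Assumption~2 with the given $L$ and $\rho=1$.

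\head{Theorem 3 (Step-size limit on trees)}
{\it In this setting, and under Assumption 1, the test \eqref{test} holds for $\rho=1$ whenever
\begin{equation}\label{tree}
\sqrt{\frac{\mu}{a_0\mu_*}}+n\mu\Big(2L\|B\|+\frac{3(1-a_0)}{\mu_*}\Big)<1 .
\end{equation}
Suppose that the communication graph is a tree and $M\ge2$. For each $\mu>\mu_\circ/a_0$ there are temporally i.i.d.\ regressors, with $\|u_i\|^2\le L$ and $\E u_iu_i^T\succ0$, for which the strategies diverge in the mean. Consequently
\begin{equation}\label{twosided}
\frac{a_0}{16n}\,\mu_\circ\le\mu_{\rm wc}\le\frac{\mu_\circ}{a_0}.
\end{equation}
If $A=I-w\mathcal L$ for a fixed weighted Laplacian $\mathcal L$ of the tree, then $\mu_{\rm wc}/\mu_*\to1$ as $w\downarrow0$.}

\noindent\textbf{Proof.} See Appendix C. \hfill$\blacksquare$

\subsection{Mean-Square Performance}

For nonstationary regressors the MSD need not converge, but its limit points can be located. When $B_q\succ0$, the eigenvalues of $CB_q$ are positive and proportional to $\epsilon$. Let $q_-$ and $q_+$ be the smallest and the largest.

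\head{Theorem 4 (Range of the steady-state MSD)}
{\it Let Assumptions 1 and 2 and condition \eqref{exc} hold. Suppose that $B_q\succ0$ and that the regressor and noise processes are independent. Then, for both strategies and every node $i$, as $\epsilon\downarrow0$,
\begin{equation}\label{msd}
\frac{Mq_-}{2}-O(\epsilon^2)\le\liminf_{k\to\infty}\E\|\tilde\theta_i[k]\|^2
\le\limsup_{k\to\infty}\E\|\tilde\theta_i[k]\|^2\le\frac{Mq_+}{2}+O(\epsilon^2).
\end{equation}
The remainders depend on the regressors only through $L$, $h$ and $\delta$. Each bound is attained, up to $O(\epsilon^2)$, by some i.i.d.\ regressors.}

\noindent\textbf{Proof.} See Appendix D. \hfill$\blacksquare$

\medskip
If $\pi_i\mu_i=q$ for all $i$, then $B_q=qB$ and $q_-=q_+=q$. In particular, doubly stochastic weights and a common step-size $\mu$ give an MSD of $\mu M/(2N)+O(\mu^2)$ at every node, whatever the spatial and temporal structure of the regressors. For i.i.d.\ data, this leading term also follows from \cite{ChS2}.

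\section{Sparse Diffusion Adaptation over Gaussian Markov Random Fields}

The sparse strategies of \cite{DL} insert a thresholding map $T:\R^M\to\R^M$ into \eqref{alg}. The combination step becomes $\chi_i=T(\sum_ja_{ij}\psi_j)$ in the adapt-combine-sparsify (ACS) strategy, and $\chi_i=\sum_ja_{ij}T(\psi_j)$ in the adapt-sparsify-combine (ASC) strategy. In both cases $\theta_i=\chi_i$. The four maps considered in \cite{DL} are measurable and satisfy $\sup_x\|T(x)-x\|<\infty$, which is all we require. The following result extends \cite[Theorem~3]{DL} and adds a converse.

\head{Theorem 5 (Stability with thresholding)}
{\it Under Assumptions 1 and 2 and conditions \eqref{exc} and \eqref{test}, the ACS and ASC strategies satisfy $\sup_k\E\|\tilde\theta_i[k]\|^2<\infty$ for all $i$. For the divergent data of Theorems 1(a) and 3, their mean error is unbounded for suitable initial conditions.}

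\noindent\textbf{Proof.} See Appendix E. \hfill$\blacksquare$

\section{Numerical Examples}

Both examples are evaluated in closed form. They use $S=I$, a common step-size $\mu$, and unit-variance noise with correlation $\nu\in(0,1)$ between adjacent nodes. The communication and dependency graphs coincide.

\emph{Example 1 (Labeling):} Take a path of three nodes whose center has label 1, with the uniform weights $a_{ij}=1/|\N_i|$ used in the simulations of \cite{DL}. Then $\pi=(3,2,2)^T/7$ and
\[
B=\frac1{1-\nu^2}\begin{bmatrix}1+\nu^2&-\nu&-\nu\\-\nu&1&0\\-\nu&0&1\end{bmatrix},\qquad
\alpha=1-\nu\sqrt{\frac3{1+\nu^2}} .
\]
For $\nu=0.9$ the critical correlation is $1/(1-\alpha)\approx0.863$. Below this value, small step-sizes are stable for all jointly excited data. Above it, some Gaussian regressors cause divergence for all small step-sizes. If the center has label 3, then \eqref{order} holds and there is no restriction on $\rho$.

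\emph{Example 2 (Long chains):} Take a path of $N$ consecutively labeled nodes with $a_{i,i\pm1}=1/4$. Here $\omega_i\ge1/4$, and Gershgorin's theorem allows $\lambda=1/\beta=(1-\nu)/(1+\nu)$. Theorem~2 gives stability for all jointly excited data when
\[
\mu\le\frac1{64L}\Big(\frac{1-\nu}{1+\nu}\Big)^3 .
\]
This bound is the same for every $N$, although the spectral gap of $A$ is of order $N^{-2}$.

\section{Conclusions}

Diffusion LMS over a GMRF remains mean-square stable under dependent regressors, provided that each dependency edge is handled by its endpoint of smaller weight and that the step-sizes obey a local bound. The conditions on excitation, on spatial correlation and on the labeling are exact. Two questions remain open. The step-size test is shown to be near-optimal only on trees, and only in the worst case over the data. Also, \eqref{four} excludes regressors with unbounded conditional second moments, such as Gaussian autoregressions.

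\appendices

\section{Proof of Theorem 1}

(a) Let $p\in\R^N$ be nonzero and let $Z=[pp^T]_\rho\succeq0$. Draw the columns of all matrices $U[k]$ independently from $N(0,Z)$, independently of the noise. Then $\E u_ju_l^T=Z_{jl}I_M$. Condition \eqref{corr} holds because $Z\succeq(1-\rho)\dg Z$, and \eqref{exc} holds with $h=1$ and $\delta=\|p\|^2$. By Remark~1, \eqref{four} holds with the prescribed $L$ after scaling $p$ down. We have
\[
\bar H=\big((I-\epsilon\diag\{\bar\mu_i\Tr(K_iZ)\})A\big)\otimes I_M .
\]
The eigenvalue $1$ of $A$ is simple, with left and right eigenvectors $\pi$ and $\one$. First-order perturbation of a simple eigenvalue shows that $\bar H$ has the eigenvalue
\[
1-\sum_i\pi_i\mu_i\Tr(K_iZ)+O(\epsilon^2)=1-p^T[B_q]_\rho\,p+O(\epsilon^2).
\]
If $\lambda_{\min}([B_q]_\rho)<0$, choose $p$ with $p^T[B_q]_\rho p<0$ and with all entries nonzero, which is possible by continuity. Since $B_q$ is proportional to $\epsilon$, the eigenvalue exceeds one for small $\epsilon$. Also $\E u_iu_i^T=p_i^2I\succ0$. If $\lambda_{\min}([B_q]_\rho)=0$, choose $p$ in the kernel.

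(b) Under \eqref{order}, the entries of $B_q$ are $\min(q_j,q_l)b_{jl}$. Let $P_s$ be the diagonal projector onto the coordinates with $q_j>s$. Then
\[
B_q=\int_0^\infty P_sBP_s\,ds\succeq\lambda_{\min}(B)\int_0^\infty P_s\,ds=\lambda_{\min}(B)\diag\{q_j\}.
\]
This is the Schur product theorem for the kernel $\min(q_j,q_l)$. Conversely, suppose that $q_j>q_l$ on an edge with $j<l$. Take $B=I+b(e_je_l^T+e_le_j^T)$ with $q_l/q_j<b^2<1$. Then $B\succ0$, whereas $B_q$ has the principal minor $q_jq_l-b^2q_j^2<0$.

\section{Proof of Theorem 2}

Let $J=\one\otimes I_M$, $P=\pi^T\otimes I_M$ and $\Pi=I-JP$. Then $\hat AJ=J$, $P\hat A=P$, and $\|y\|_\pi^2=\|Py\|^2+\|\Pi y\|_\pi^2$. In this appendix $c$ denotes a finite deterministic constant. It may change from line to line, and it stays bounded when the step-sizes do.

For a unit vector $\vartheta$, Jensen's inequality and \eqref{four} give
\[
\big(\E_{k-1}(u_j^T\vartheta)^2\big)^2\le\E_{k-1}\{\|u_j\|^2(u_j^T\vartheta)^2\}\le L\,\E_{k-1}(u_j^T\vartheta)^2 .
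\]
This gives the first bound below, and summing \eqref{four} over coordinates then gives the second:
\begin{equation}\label{mom}
\E_{k-1}\{u_j[k]u_j^T[k]\}\preceq LI,\qquad \E_{k-1}\|u_j[k]\|^4\le ML^2 .
\end{equation}

\emph{Step 1: The combination step.} Let $\chi=\hat Ay$. Since $\pi^TA=\pi^T$,
\[
\En(y):=\|y\|_\pi^2-\|\chi\|_\pi^2=\sum_{i,l}\pi_ia_{il}\|y_l-\chi_i\|^2 .
\]
For fixed $l$, the numbers $p_i=\pi_ia_{il}/\pi_l$ sum to one. A variance is at most the second moment about any point, so $\sum_ip_i\|y_l-\chi_i\|^2\ge\sum_{i<j}p_ip_j\|\chi_i-\chi_j\|^2$. Multiplying by $\pi_l$ and summing over $l$ yields
\begin{equation}\label{dir}
\En(y)\ge\sum_{i<j}\pi_i\omega_{ij}\|\chi_i-\chi_j\|^2 .
\end{equation}
The quadratic form $\En$ vanishes exactly when $y_l=y_i$ for all $i$ and all $l\in\N_i$, that is, on the range of $J$. Hence there is $g\in(0,1)$, depending only on $A$, with
\begin{equation}\label{gap}
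\En(y)\ge g\|\Pi y\|_\pi^2 .
\end{equation}

\emph{Step 2: The adaptation step.} Let $y$ be $\F_{k-1}$-measurable and square integrable, and write $U=U[k]$. Define $z,\xi_i\in\R^N$ by
\[
z_j=u_j^T\chi_j,\qquad
\xi_{ij}=\frac{u_j^T(\chi_i-\chi_j)}{\sqrt{r_{ij}}}\ \text{ for }j\in\I_i\setminus\{i\},\qquad \xi_{ij}=0\ \text{ otherwise}.
\]
The vectors $U\chi_i$ and $z+\Omega_i\xi_i$ agree on $\I_i$. By \eqref{mom} and \eqref{dir},
\begin{equation}\label{xi}
\sum_i\pi_i\E_{k-1}\|\xi_i\|^2\le\sum_i\sum_{j\in\I_i\setminus\{i\}}\frac{\pi_iL}{r_{ij}}\|\chi_i-\chi_j\|^2\le\En(y),
\end{equation}
because the choice of $r_{ij}$ gives each unordered pair a total weight of at most $\pi_i\omega_{ij}$.

The vector $f=K_iU\chi_i$ is supported on $\I_i$, so $\|U^Tf\|^2\le n_i\sum_j\|u_j\|^2f_j^2$. Each $f_j$ is a linear form in $U$ with $\F_{k-1}$-measurable coefficients. Thus \eqref{four} gives
\begin{equation}\label{quad}
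\E_{k-1}\|U^TK_iU\chi_i\|^2\le n_iL\,\E_{k-1}\|K_i(z+\Omega_i\xi_i)\|^2 .
\end{equation}
Expanding the square and using \eqref{quad}, we obtain
\begin{equation}\label{node}
\E_{k-1}\|\chi_i-\mu_iU^TK_iU\chi_i\|^2\le\|\chi_i\|^2-\E_{k-1}\{(z+\Omega_i\xi_i)^TX_i(z+\Omega_i\xi_i)\}.
\end{equation}
Suppose that $\eta\in[0,1)$ and $(1-\eta)I+\Omega_iX_i\Omega_i\succ0$ for all $i$. Completing the square in each $\xi_i$ shows that
\begin{equation}\label{schur}
\min_{\xi_1,\dots,\xi_N}\sum_i\pi_i\Big((z+\Omega_i\xi_i)^TX_i(z+\Omega_i\xi_i)+(1-\eta)\|\xi_i\|^2\Big)=z^T\Psi_\eta z .
\end{equation}
Sum \eqref{node} with weights $\pi_i$, and use \eqref{schur}, \eqref{xi} and $\|\chi\|_\pi^2=\|y\|_\pi^2-\En(y)$. This gives the basic inequality
\begin{equation}\label{energy}
\E_{k-1}\|H[k]y\|_\pi^2\le\|y\|_\pi^2-\eta\,\En(y)-\E_{k-1}\{z^T\Psi_\eta z\}.
\end{equation}

Let $Z=\E_{k-1}zz^T$. Applying \eqref{corr} with each $\vartheta_l$ a multiple of $\chi_l$ gives $Z\succeq(1-\rho)\dg Z$. It follows that $Z=[Y]_\rho$ for some $Y\succeq0$ with $\dg Y=\dg Z$. For $\rho>0$, take $Y=(Z-(1-\rho)\dg Z)/\rho$. For $\rho=0$, the matrix $Z-\dg Z\succeq0$ has zero trace and so vanishes, and we take $Y=Z$. Therefore
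\begin{equation}\label{margin}
\E_{k-1}\{z^T\Psi_\eta z\}=\Tr([\Psi_\eta]_\rho Y)\ge m\,\E_{k-1}\|z\|^2,\qquad m=\lambda_{\min}([\Psi_\eta]_\rho).
\end{equation}
Under \eqref{test}, continuity provides an admissible $\eta>0$ with $m>0$. In particular, no step increases the conditional mean-square norm.

\emph{Step 3: Joint excitation is sufficient.} Fix $t$ and $y$. Let $y[k]=\Phi[k,t]y$, and let $z[k]$ be the vector $z$ of Step~2 formed from $U[k]$ and $y[k-1]$. Put
\[
\Lambda=\sum_{k=t+1}^{t+h}\E_t\{\En(y[k-1])+\|z[k]\|^2\}.
\]
By \eqref{energy} and \eqref{margin},
\begin{equation}\label{block}
\E_t\|y[t+h]\|_\pi^2\le\|y\|_\pi^2-\min(\eta,m)\Lambda .
\end{equation}
We claim that $\|y\|_\pi^2\le c\Lambda$. Let $\bar y=Py$. By \eqref{gap}, $\|y-J\bar y\|_\pi^2\le\Lambda/g$. By \eqref{quad} and \eqref{xi}, $\E_t\|D[k]\hat Ay[k-1]\|_\pi^2\le c\Lambda$ for $t<k\le t+h$. Now
\[
y[k]-J\bar y=\hat A(y[k-1]-J\bar y)-D[k]\hat Ay[k-1],
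\]
and $\hat A$ does not increase $\|\cdot\|_\pi$. Minkowski's inequality gives $\E_t\|y[k]-J\bar y\|_\pi^2\le c\Lambda$ for $t\le k\le t+h$, and the same bound for $\hat Ay[k]-J\bar y$. Finally,
\[
u_j^T[k]\bar y=z_j[k]-u_j^T[k]\big((\hat Ay[k-1])_j-\bar y\big),
\]
where the vector in parentheses is $\F_{k-1}$-measurable. From \eqref{exc} and \eqref{mom},
\[
\delta\|\bar y\|^2\le\sum_{k=t+1}^{t+h}\sum_j\E_t(u_j^T[k]\bar y)^2\le c\Lambda .
\]
This proves the claim. By \eqref{block}, every block of $h$ steps contracts the conditional mean-square norm by the factor $1-\min(\eta,m)/c$. Since single steps do not increase it, \eqref{stab} follows.

\emph{Step 4: Joint excitation is necessary.} Assume \eqref{stab}, and choose $h$ so that its right side is at most $\|y\|_\pi^2/4$ for $k=t+h$. Since $H[k]J=J-D[k]J$, telescoping gives, for $\vartheta\in\R^M$,
\[
J\vartheta-\Phi[t+h,t]J\vartheta=\sum_{k=t+1}^{t+h}\Phi[t+h,k]D[k]J\vartheta .
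\]
The conditional $L^2$ norm of the left side is at least $\|\vartheta\|/2$. On the right, $\Phi[t+h,k]$ does not increase the conditional mean-square norm. Moreover, \eqref{quad} with $\chi=J\vartheta$ gives $\E_t\|D[k]J\vartheta\|_\pi^2\le c\,\E_t\|U[k]\vartheta\|^2$. Hence
\[
\|\vartheta\|^2/4\le ch\sum_{k=t+1}^{t+h}\E_t\|U[k]\vartheta\|^2,
\]
which is \eqref{exc}.

\emph{Step 5: The noise.} By \eqref{rec},
\begin{equation}\label{sol}
\tilde\psi[k]=\Phi[k,0]\tilde\psi[0]-W[k],\qquad W[k]=\sum_{t=1}^k\Phi[k,t]G[t]v[t].
\end{equation}
The vector $G[t]v[t]$ is $\F_t$-measurable, and it is bounded in $L^2$ by \eqref{mom}. Under \eqref{stab}, the term $\Phi[k,0]\tilde\psi[0]$ tends to zero in $L^2$, and the $t$th term of $W[k]$ has $L^2$ norm $O(\zeta^{(k-t)/2})$. Thus $\tilde\psi[k]$ and $\tilde\chi[k]=\hat A\tilde\psi[k]$ are bounded in $L^2$.

For stationary data, $W[k+1]$ without its first term has the law of $W[k]$. The $L^2$ norm of any fixed linear image of $W[k]$ therefore has increments $O(\zeta^{k/2})$, and so it converges. If regressors and noise are independent, then $\E W[k]=0$. This completes the proof of (a).

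\emph{Step 6: Part (b).} We have $X_i=O(\epsilon)$, and $\Psi_\eta=2B_q+O(\epsilon^2)$ for $\eta\in\{0,1/2\}$. For small $\epsilon$ the test therefore holds, and we may take $\eta=1/2$, with $m$ at least a fixed positive multiple of $\epsilon$. The contraction factor in Step~3 is then at most $1-c_0h\epsilon$ for some fixed $c_0>0$. This gives \eqref{rate} once $c_0h\epsilon\le1/2$.

\emph{Step 7: Part (c).} Let $\tau_i=\mu_iL/\omega_i$. We have $\|B_j\|\le\beta$, $\|K_i\|\le\sigma_i\beta$ and $\lambda\le\beta$. Also $n_i\omega_i\le\sum_j\omega_{ij}=1$. Together with \eqref{explicit}, these give
\[
\tau_i\|K_i\|\le\tfrac1{16},\qquad \mu_in_iL\le\tau_i,\qquad \mu_i\|\Omega_i\|^2\le2\tau_i .
\]
Hence $\|X_iz\|\le\frac{33}{16}\mu_i\|K_iz\|$ for all $z\in\R^N$, and $\|\Omega_iX_i\Omega_i\|\le\frac{33}{128}$. Take $\eta=1/10$. Since
$1+2(\frac{33}{16})^2/(\frac9{10}-\frac{33}{128})<15$, definition \eqref{Psi} yields
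\[
z^T\Psi_\eta z\ge2z^TB_qz-15\sum_i\pi_i\mu_i\tau_i\|K_iz\|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\|K_iz\|^2\le\sigma_i\sum_js_{ji}\|B_jz\|^2,\qquad
\|B_jz\|^2\le\beta\sum_{l\ge j}|b_{jl}|z_l^2+\beta^2z_j^2 .
\]
Using \eqref{explicit} and then \eqref{order}, we find
\[
\sum_i\pi_i\mu_i\tau_i\|K_iz\|^2\le\frac{\lambda}{16\beta^2}\sum_jq_j\|B_jz\|^2\le\frac\lambda8\sum_jq_jz_j^2 .
\]
Theorem~1(b) now gives $\Psi_0\succeq\Psi_\eta\succeq\frac\lambda8\diag\{q_j\}$, which implies \eqref{test} for every $\rho$.

For \eqref{onestep}, put $\kappa=\frac{\lambda r}8\min_is_{ii}\mu_i$. Since $r\le L$ by \eqref{mom}, the bound \eqref{explicit} gives $\kappa\le1/128<\eta$. Since $q_j\ge\pi_js_{jj}\mu_j$, we have $\E_{k-1}\{z^T\Psi_\eta z\}\ge\kappa\|\chi\|_\pi^2$ in \eqref{energy}. The total decrease in \eqref{energy} is thus at least $\kappa(\En(y)+\|\chi\|_\pi^2)=\kappa\|y\|_\pi^2$.

\section{Proof of Theorem 3}

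By definition, $\mu_*$ is the largest number with $\mu_*L\Gamma\preceq B$. The vector $\pi$ is uniform, and $a_{ii}\ge a_0$ for all $i$.

\emph{Sufficiency.} If $j\in\I_i\setminus\{i\}$, then $j>i$, $i\notin\I_j$, and $\omega_{ij}\ge a_{ij}(a_{ii}+a_{jj})\ge2a_0a_{ij}$. For any $\xi_i\in\R^N$ we therefore have $B_i\Omega_i\xi_i=f_ie_i$, where
\[
f_i=\sum_{j>i}b_{ij}\sqrt{r_{ij}}\,\xi_{ij},\qquad f_i^2\le\frac{L\Gamma_{ii}}{2a_0}\|\xi_i\|^2 .
\]
Put $R_1=2\mu z^TBz$, $R_2=\sum_i\|\xi_i\|^2$ and $\tau=\mu/(a_0\mu_*)$. Under \eqref{tree}, $\tau<1$. By the Schur complement criterion, \eqref{test} with $\rho=1$ holds if the form minimized in \eqref{schur}, with $\eta=0$, is positive definite in $(z,\xi_1,\dots,\xi_N)$. Multiplied by $N$, this form is
\[
Q=R_1+R_2+4\mu\sum_iz_if_i-\mu^2L\sum_in_i\|B_iz+f_ie_i\|^2 .
\]
The cross term satisfies
\[
4\mu\Big|\sum_iz_if_i\Big|\le4\mu\Big(\frac{L\,z^T\Gamma z}{2a_0}R_2\Big)^{1/2}\le2\sqrt{\tau R_1R_2}\le\sqrt\tau\,(R_1+R_2).
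\]
Next, $(B_iz)_i=(Bz)_i-\sum_{j<i}b_{ij}z_j$, and $(B_iz)_j=b_{ij}z_i$ for $j>i$. The Cauchy--Schwarz inequality with weights $a_{ij}$, together with $\sum_{j\ne i}a_{ij}\le1-a_0$, gives
\[
\sum_i\|B_iz\|^2\le2\|Bz\|^2+3(1-a_0)z^T\Gamma z\le\Big(2\|B\|+\frac{3(1-a_0)}{L\mu_*}\Big)\frac{R_1}{2\mu}.
\]
Also $L\Gamma_{ii}\le\|B\|/\mu_*$, so $\sum_if_i^2\le\tau\|B\|R_2/(2\mu)$. Using $\|B_iz+f_ie_i\|^2\le2\|B_iz\|^2+2f_i^2$, we conclude that $Q\ge(1-\ell)(R_1+R_2)$, where $\ell$ is the left side of \eqref{tree}. This proves the first claim.

\emph{Divergence.} For i.i.d.\ data, $\bar H$ is similar to the symmetric matrix $\hat A^{1/2}(I-\E D[k])\hat A^{1/2}$. We will find a fixed $U$ with $\|u_i\|^2\le L$, and a vector $\chi$, such that the corresponding matrix $D$ satisfies
\begin{equation}\label{ray}
|\chi^T(I-D)\chi|>\chi^T\hat A^{-1}\chi .
\end{equation}
This suffices. Let $U[k]=\pm U$, with a fair sign, with probability $1-p$. With probability $p$, draw its rows uniformly from the sphere of radius $\sqrt L$. Then $\E u_iu_i^T\succ0$, and for small $p>0$ inequality \eqref{ray} persists for $\E D[k]$. So $\bar H$ has spectral radius larger than one.

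Suppose first that $a_0\mu>\mu_*$. Choose $z$ with $z^T(B-a_0\mu L\Gamma)z<0$. For each tree edge with $i<j$, let $d_{ij}=-a_0\mu Lb_{ij}z_i/a_{ij}$. We construct vectors such that
\begin{equation}\label{constr}
\|u_j\|^2=L,\qquad u_j^T\chi_j=z_j,\qquad \chi_i-\chi_j=d_{ij}u_j/L\quad\text{on every edge with }i<j .
\end{equation}
Since $M\ge2$, the map $u\mapsto u^T\vartheta$ takes every value of modulus at most $\sqrt L\|\vartheta\|$ on the sphere $\|u\|^2=L$. Give a root node $o$ a vector $\chi_o$ of large norm, choose $u_o$ on the sphere with $u_o^T\chi_o=z_o$, and traverse the tree as follows.
\begin{itemize}
\item To pass from $i$ to a new node $j>i$, choose $u_j$ on the sphere with $u_j^T\chi_i=z_j+d_{ij}$, and set $\chi_j=\chi_i-d_{ij}u_j/L$.
\item To pass from $j$ to a new node $i<j$, set $\chi_i=\chi_j+d_{ij}u_j/L$, and choose $u_i$ on the sphere with $u_i^T\chi_i=z_i$.
\end{itemize}
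Every $\chi_i$ stays within $\sum|d_{ij}|/\sqrt L$ of $\chi_o$. All these choices are therefore possible when $\|\chi_o\|$ is large, and they give \eqref{constr}.

Since $A^{-1}-I\preceq(I-A)/a_0$, and $u_j^T\chi_i=z_j+d_{ij}$ on every edge with $i<j$,
\begin{align*}
\chi^T(\hat A^{-1}-I)\chi&\le\frac1{a_0}\sum_{i<j}a_{ij}\|\chi_i-\chi_j\|^2=a_0\mu^2L\,z^T\Gamma z,\\
\chi^TD\chi&=\mu\sum_i\Big(b_{ii}z_i^2+2\sum_{j\in\N_i,\,j>i}b_{ij}z_i(z_j+d_{ij})\Big)=\mu z^TBz-2a_0\mu^2L\,z^T\Gamma z .
\end{align*}
The sum of the two right sides is $\mu z^T(B-a_0\mu L\Gamma)z<0$, which gives \eqref{ray}.

Suppose next that $a_0\mu>4/(L\|B\|)$. A tree is bipartite, and changing signs on one class shows that $2\dg B-B\succ0$. Hence $b_{ii}\ge\|B\|/2$ for some $i$. Take $\|u_i\|^2=L$ and $\chi_i=u_i/\sqrt L$, and let $u_j=\chi_j=0$ for $j\ne i$. Then
\[
\chi^T(I-D)\chi=1-\mu Lb_{ii}<1-2/a_0\le-1/a_0\le-\chi^T\hat A^{-1}\chi ,
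\]
and \eqref{ray} holds again.

\emph{Consequences.} The two cases give the upper bound in \eqref{twosided}. For $\mu\le a_0\mu_\circ/(16n)$, the left side of \eqref{tree} is at most $\frac14+\frac12+\frac3{16}<1$. With Theorem~2(a), this gives the lower bound. If $A=I-w\mathcal L$, then $\mu_*$ is proportional to $w$, and $a_0\to1$ as $w\downarrow0$. For $\mu=s\mu_*$ with fixed $s<1$, the left side of \eqref{tree} tends to $\sqrt s<1$. It is increasing in $\mu$, so $\liminf\mu_{\rm wc}/\mu_*\ge1$. Finally, $\mu_{\rm wc}/\mu_*\le1/a_0\to1$.

\section{Proof of Theorem 4}

We use $J,P,\Pi,g$ from Appendix~B, and the bound \eqref{rate}, obtained from Theorem~2(b) with $\rho=1$. Constants $c$ do not depend on $\epsilon$, $k$ or $t$. By \eqref{sol} it is enough to study $W[k]$. Conditioning on the whole regressor process gives
\[
\E\{W[k]W^T[k]\}=\sum_{t=1}^k\E\{\Phi[k,t]G[t]CG^T[t]\Phi^T[k,t]\}.
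\]
Let $s\in\{q_-,q_+\}$ and
\[
R[t]=G[t]CG^T[t]+\tfrac s2\big(H[t]JJ^TH^T[t]-JJ^T\big).
\]
Telescoping, and using $\E\|\Phi[k,0]\|^2\to0$, we get, as $k\to\infty$,
\begin{equation}\label{cov}
\E\{W[k]W^T[k]\}-\tfrac s2JJ^T=\sum_{t=1}^k\E\{\Phi[k,t]R[t]\Phi^T[k,t]\}+o(1).
\end{equation}
The matrix $R[t]$ is $\F_t$-measurable. Since $H[t]J=J-G[t]U[t]$, the bounds \eqref{mom} give $\E\|R[t]\|\le c\epsilon^2$. Write $U=U[t]$ and $R=R[t]$. From $PJ=I$ and $PG[t]=U^TB_q$ we obtain
\begin{equation}\label{dec}
R=JU^T(B_qCB_q-sB_q)UJ^T+\tfrac s2J(U^TB_qU)^2J^T+\Pi R+JPR\,\Pi^T .
\end{equation}
We show that the last three terms contribute $O(\epsilon^2)$ to \eqref{cov}.

The second term has expected norm $O(\epsilon^3)$. By \eqref{rate}, its contribution is at most $c\epsilon^3\sum_{j\ge0}e^{-c_0\epsilon j}=O(\epsilon^2)$.

For the other two, we use the identity
\[
\Phi[k,t]\Pi=\hat A^{k-t}\Pi-\sum_{j=t+1}^k\Phi[k,j]D[j]\hat A^{j-t}\Pi .
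\]
The matrices $\hat A$ and $\Pi$ commute, so \eqref{gap} gives $\|\hat A^j\Pi\|\le c(1-g)^{j/2}$. By \eqref{rate} and \eqref{mom}, $\E_t\|\Phi[k,j]D[j]\|^2\le c\epsilon^2$. Hence
\[
\big(\E_t\|\Phi[k,t]\Pi\|^2\big)^{1/2}\le c\big((1-g)^{(k-t)/2}+\epsilon\big).
\]
By the conditional Cauchy--Schwarz inequality and \eqref{rate}, each of the last two terms of \eqref{dec} contributes at most
\[
c\epsilon^2\sum_{j\ge0}\big((1-g)^{j/2}+\epsilon\big)e^{-c_0\epsilon j/2}=O(\epsilon^2).
\]

It remains to consider the first term. We have $B_qCB_q-sB_q=B_q^{1/2}(B_q^{1/2}CB_q^{1/2}-sI)B_q^{1/2}$. This matrix is positive semidefinite for $s=q_-$ and negative semidefinite for $s=q_+$, and its contribution to \eqref{cov} has the same sign. Taking the trace of the $i$th diagonal block proves \eqref{msd} for CTA. For ATC, first multiply \eqref{cov} by $\hat A$ on the left and by $\hat A^T$ on the right, which leaves $JJ^T$ unchanged.

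For attainment, let $p\ne0$ satisfy $CB_qp=sp$, and take $U[k]=p\,\vartheta^T[k]$ with i.i.d.\ $\vartheta[k]\sim N(0,I_M)$. These regressors satisfy \eqref{exc} and, after scaling $p$, Assumption~2. The first term of \eqref{dec} then vanishes identically.

\section{Proof of Theorem 5}

For both strategies, $\tilde\chi[k]=\hat A\tilde\psi[k]+f[k]$, where $f[k]$ is $\F_k$-measurable and $\|f[k]\|_\pi\le\sup_x\|T(x)-x\|$. Thus
\[
\tilde\psi[k]=H[k]\tilde\psi[k-1]+(I-D[k])f[k-1]-G[k]v[k].
\]
The sum of the last two terms is $\F_k$-measurable, and it is bounded in $L^2$ by \eqref{mom}. Theorem~2(a) gives \eqref{stab}. As in \eqref{sol}, Minkowski's inequality then bounds $\tilde\psi[k]$, and hence $\tilde\chi[k]$, in $L^2$.

For the divergent data, let $p^*\bar H=\gamma p^*$ with $p\ne0$ and $|\gamma|>1$. The numbers $m_k=p^*\E\tilde\psi[k]$ satisfy $|m_k|\ge|\gamma||m_{k-1}|-c$, where $c$ does not depend on the initial condition. They are unbounded when $|m_0|>c/(|\gamma|-1)$. Since $\E\tilde\psi[k+1]=(I-\E D[k+1])\E\tilde\chi[k]$, the mean error $\E\tilde\chi[k]$ is unbounded too.

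\end{document}
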